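# Regret versus Predictability: A Butterfly Effect for All Deterministic Learning in General Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deterministic no-regret learning in games with many players is exponentially sensitive to the payoffs, and we determine the exponent. Consider any deterministic uncoupled dynamics with regret at most $R$ after $T$ rounds, where $T/R$ exceeds an absolute constant. The players may use different rules, with arbitrary memory and arbitrary learning-rate control. Once the number of players $n$ exceeds a fixed polynomial in $T$, there are two games whose payoffs differ by only $n^{-\Omega((T/R)^2)}$ and in which nine tenths of the players behave in opposite ways. In weakly coupled games, where constant regret is attainable, the distance is $2^{-\Omega(T/R)}$. Both exponents are optimal up to constant factors. Earlier butterfly effects concerned particular update rules, whereas ours follows from the regret guarantee alone. We also show that a small amount of private noise reduces the sensitivity from exponential to polynomial while keeping the regret constant.

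## 1 Introduction

Learning dynamics serve two purposes in game theory. They are algorithms for reaching equilibrium, and they are models for forecasting what a population of agents will do. For the first purpose the standard measure is regret. If every player has regret at most $R$ after $T$ rounds, the empirical play is an $R/T$-approximate coarse correlated equilibrium (CCE). The second purpose requires more. Payoffs are never known exactly, so a forecast is useful only if a tiny error in the payoffs has a small effect on the play.

Progress on regret has been rapid. Optimism lowered regret in self-play from $\sqrt T$ to $T^{1/4}$ [26], and later work made it polylogarithmic [9, 10]. The Cautious Optimism framework of Soleymani, Piliouras and Farina [25] obtains logarithmic regret for a broad class of regularizers by controlling the learning rate. Constant regret is now known as well [1, 12, 17, 24].

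Predictability is less well understood. Many familiar learning rules are chaotic in some games. Each such result concerns a particular rule, and leaves open that a better rule would avoid the problem. Learning-rate control is a natural candidate, and the authors of [25] ask what it implies for chaotic behavior. We study the general form of this question.

> *Can any uncoupled learning dynamics be both no-regret and predictable?*

For deterministic dynamics in games with many players, the answer is no. Call two games a *butterfly pair* if 90% of the players choose one action 95% of the time in the first game, and the other action 95% of the time in the second.

**Main Theorem (informal).** *Let $n\ge\mathrm{poly}(T)$. Every deterministic uncoupled dynamics with regret $R$ has a butterfly pair at payoff distance*

- *$n^{-\Omega((T/R)^2)}$ among all $n$-player games, and*
- *$2^{-\Omega(T/R)}$ among games in which the total influence on each player is bounded.*

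*Both exponents are optimal up to constant factors.*

The equilibrium concept does not force this behavior. The two games are so close that the play produced in one has nearly the same regret in the other. Nor does the theorem follow from the fact that a deterministic decision has a tipping point [16]. A learner can divide time into epochs and use a different threshold in each. A tiny perturbation of a fixed utility difference then changes only one epoch. The theorem rules out all such defenses at once.

### 1.1 Prior Work and Context

Chaos in learning was observed for replicator dynamics and reinforcement learning in [11, 23]. Multiplicative weights (MWU) and Follow-the-Regularized-Leader (FTRL) with large constant step sizes are Li–Yorke chaotic in congestion games [4, 19]; see also [20]. Cheung and Piliouras proved butterfly effects for MWU in zero-sum games and for optimistic MWU in coordination games [7, 8]. Replicator dynamics can approximate very general dynamical systems [2].

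The work closest to our question is that of Vlatakis-Gkaragkounis, Flokas and Piliouras [28]. They show that chaos persists in nonatomic congestion games when MWU uses adaptive learning rates in the spirit of Win or Learn Fast [5]. All of these proofs use the form of the update rule. To our knowledge, no sensitivity bound was known for all no-regret dynamics. Table 1 gives a comparison.

| Work | Dynamics | Games | Conclusion |
|---|---|---|---|
| [4, 19] | MWU, FTRL with constant step | congestion | Li–Yorke chaos |
| [7, 8] | MWU, optimistic MWU | zero-sum, coordination | exponential volume expansion |
| [28] | MWU with adaptive step | nonatomic congestion | Li–Yorke chaos |
| **Theorem 5.5** | all deterministic, regret $R$ | weakly coupled | sensitivity $2^{\Omega(T/R)}$, tight |
| **Theorem 6.1** | all deterministic, regret $R$ | general | sensitivity $n^{\Omega((T/R)^2)}$, tight |

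*Table 1: Unpredictability of learning in games. Our sensitivity is the reciprocal of the distance between the games of a butterfly pair.*

Impossibility theorems for whole classes of dynamics are known for convergence to Nash equilibrium [13, 18]. Our target is CCE, which uncoupled dynamics reach quickly. The limits of stable algorithms have also been studied in statistical learning [6, 14].

### 1.2 Contributions and Techniques

Our main contribution is a way to build an amplifier out of arbitrary no-regret learners. The learners may be discontinuous, so every cancellation must be exact. We obtain exactness from a telescoping identity and the colorful Carathéodory theorem. Each stage of the amplifier doubles the perturbation and spoils only $O(R)$ rounds, which allows $\Omega(T/R)$ stages. For general games, a potential argument reuses spoiled rounds and reaches $\Omega((T/R)^2)$ stages.

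We give deterministic dynamics that match both bounds. We also show that the two main hypotheses are needed. Randomized dynamics can be stable with constant regret, and deterministic dynamics can be stable on our weakly coupled hard instances if they run for $\mathrm{poly}(n)$ rounds.

Our statements are worst-case, finite-horizon bounds for games with more players than rounds. They do not assert Li–Yorke chaos, or sensitivity in typical games.

### 1.3 Organization of the Paper

Sections 2 and 3 give the model and the notion of predictability. Section 4 explains the design of the hard games, and Section 5 analyzes it. Section 6 treats general games. Section 7 gives matching upper bounds, Section 8 gives two ways around the lower bounds, and Section 9 discusses special instances. Proofs are in the appendices.

## 2 Finite Games and Learning Dynamics

There are $n\ge2$ players with actions $a_i\in\{-1,+1\}$. We identify a mixed strategy with its mean $x_i\in[-1,1]$. The utility of player $i$ is $a_if_i(a_{-i})$, where the *incentive* $f_i$ takes values in $[-1,1]$. Every two-action game has this form up to scaling and a term that does not depend on $a_i$. That term does not affect regret. Our hard games do not contain it, and our algorithms ignore it.

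Functions of pure profiles are extended to mixed profiles by taking expectations under independent play. The distance between two games is
$$\|f-f'\|=\max_{i}\max_{a}|f_i(a_{-i})-f_i'(a_{-i})|.$$

In round $t\in[T]$, player $i$ plays $x_i^t$ and then observes $u_i^t=f_i(x_{-i}^t)$. This is the usual full-information feedback. We treat $u_i$ and $x_i$ as vectors in $\mathbb R^T$, and multiply such vectors coordinatewise. The regret is
$$\mathrm{Reg}_i=|\langle u_i,\mathbf 1\rangle|-\langle u_i,x_i\rangle .$$

A *deterministic uncoupled dynamics* is a tuple $A=(A_1,\dots,A_n)$ of maps $A_i:[-1,1]^T\to[-1,1]^T$. Player $i$ plays $x_i=A_i(u_i)$, and coordinate $t$ of $A_i(u)$ depends only on $u^1,\dots,u^{t-1}$. The maps may depend on $i$, $n$ and $T$. They need not be continuous or computable. We say that $A$ *has regret $R$* on a class of games if $\mathrm{Reg}_i\le R$ for every player in every game of the class. Throughout, $R\ge1$.

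The influence $L_{ij}$ of player $j$ on player $i$ is half the largest change in $f_i$ caused by flipping $a_j$. Since $f_i$ is multi-affine,
$$|f_i(x)-f_i(x')|\le\sum_jL_{ij}|x_j-x_j'|.\tag{1}$$
We use three classes of games, each contained in the previous one.

- A game is *weakly coupled* if $\sum_jL_{ij}\le2$ for all $i$.
- It is *quadratic* if each $f_i$ is a multi-affine polynomial of degree at most two whose coefficients have absolute sum at most one.
- It is *polymatrix* if, in addition, the degree is at most one.

## 3 Predictability

Write $\bar x_i(f)=\frac1T\sum_tx_i^t$ for the average play of player $i$ in the game $f$.

**Definition 3.1.** Games $f,f'$ form a *butterfly pair* for $A$ if at least $0.9n$ players satisfy both $\bar x_i(f)\le-0.9$ and $\bar x_i(f')\ge0.9$. The *predictability radius* $\rho(A,\mathcal C)$ is the infimum of $\|f-f'\|$ over butterfly pairs in the class $\mathcal C$.

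An observer whose uncertainty about the payoffs exceeds $\rho$ cannot always tell which action most players will use most of the time, even with complete knowledge of their algorithms.

**Definition 3.2.** The dynamics $A$ is *$\Lambda$-stable* on $\mathcal C$ if $|x_i^t(f)-x_i^t(f')|\le\Lambda\|f-f'\|$ for all players $i$, all rounds $t$ and all $f,f'\in\mathcal C$.

A $\Lambda$-stable dynamics has $\rho\ge1/\Lambda$. Our lower bounds produce butterfly pairs, and our matching upper bounds prove stability. The exponents are therefore the same for every notion of sensitivity between these two.

## 4 Design of the Hard Games

Suppose for now that all players use the same map $A$. Fix a sequence $e\in[0,1]^T$ that is close to one in most rounds. Let $u_0,\dots,u_M$ be equally spaced on the segment from $-e/5$ to $e/5$. Regret forces $A(u_0)\approx-\mathbf 1$ and $A(u_M)\approx\mathbf 1$. It says almost nothing about any single step from $u_j$ to $u_{j+1}$. However,
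$$\frac1M\sum_{j=0}^{M-1}\frac{A(u_{j+1})-A(u_j)}2=\frac dM,\qquad d=\frac{A(u_M)-A(u_0)}2 .\tag{2}$$

Take one *live* player for each $j$, who observes $u_j$ in the first game and $u_{j+1}$ in the second. Pair it with a *frozen* player, who observes $u_j$ in both games. By (2), half the difference between the two population averages is exactly $0$ in the first game and exactly $d/M$ in the second. The population thus responds linearly, whatever its members do. This is a discrete form of dithering in control theory [29]. An input perturbation of $2e/(5M)$ has become $d/M$, which is larger.

Three obstacles remain before this step can be iterated.

**The direction changes.** The next segment must point along $d$, which depends on the algorithm. We add reference players at the two endpoints, so the game itself computes $d$.

**Errors can double.** If $d$ has the wrong sign in some rounds, the next learner can earn negative regret there and spend it on further errors. We therefore multiply the signal by a second copy of $d$. The direction $d^2$ is nonnegative, and errors then only add up.

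**The population is too large.** Identity (2) uses $M$ identical players, and $M$ starts out exponential in $T/R$. But (2) is an identity in $\mathbb R^T$. Convexity lets $O(T)$ weighted players reproduce it exactly, even when they all use different rules.

## 5 Analysis in Weakly Coupled Games

We build two games at once, and call them *world 0* and *world 1*. We assign incentives to the players in batches. Each incentive depends only on players from earlier batches, so later choices never change the play of an assigned player. Unassigned players are *fresh*.

For a function $g$ of assigned players, its *trace* $[g]_\omega\in\mathbb R^T$ is the sequence of its expected values in world $\omega$. We call $g$ *static* if its two traces agree, and then write $[g]$. Traces are linear, and they are multiplicative for functions of disjoint sets of players.

A function is *admissible* if it is a legal incentive in the class under consideration. In each of our classes, the admissible functions form a symmetric convex set. Let $g$ be static and admissible, and let $i$ be fresh. Consider the game in which $i$ has incentive $g$ and all other fresh players have incentive zero. The regret bound in that game gives
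$$\langle[g],A_i([g])\rangle\ge|\langle[g],\mathbf 1\rangle|-R.\tag{3}$$
This is the only property of the learners that we use.

A *channel of attenuation $M$* is a pair of functions $(e,z)$ such that $e$ is static, $[z]_0=0$ and $[z]_1=[e]/M$. It is admissible if $e$ and $z$ are. Its *defect* is
$$\mathrm{def}(e)=\langle\mathbf 1,\mathbf 1-[e]\rangle .$$
The construction starts from the *seed*. This is the channel with $e\equiv1$ in which $z$ is the constant $0$ in world 0 and the constant $1/M$ in world 1. The payoffs of the two worlds differ only through this constant.

### 5.1 Step I: Exact Mixing of Different Learners

**Lemma 5.1.** *Let $r$ be a random variable with finite support, and let $F_1,\dots,F_{m+1}$ map its support to $\mathbb R^m$. There are points $r_1,\dots,r_{m+1}$ in the support and convex weights $\alpha_1,\dots,\alpha_{m+1}$ such that*
$$\sum_i\alpha_iF_i(r_i)=\sum_i\alpha_i\,\mathbb E F_i(r).$$

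We read $r$ as a role and $F_i(r)$ as the behavior of player $i$ in that role. Each player receives one role, yet the weighted population behaves as if each player were split across all roles.

### 5.2 Step II: A Relay

**Lemma 5.2.** *Let $D,M$ be positive integers, and take $4D(2T+1)+1$ fresh players. Suppose that for each of them we are given admissible functions $g_{i,0},\dots,g_{i,M}$ and $g^*_{i,0},\dots,g^*_{i,M-1}$. Suppose that each $g_{i,j}$ is static, and that*
$$[g^*_{i,j}]_0=[g_{i,j}],\qquad[g^*_{i,j}]_1=[g_{i,j+1}].$$
*Then we can assign each player one of its functions so that the following holds. There are linear forms $p_1,q_1,\dots,p_D,q_D$ in these players' actions, with pairwise disjoint supports and coefficients of absolute sum one. Each $(p_c,q_c)$ is a channel of attenuation $M$. All $p_c$ have the same trace $d$, which is a convex combination of the vectors*
$$\tfrac12\big(A_i([g_{i,M}])-A_i([g_{i,0}])\big).$$

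The number of players does not depend on $M$.

### 5.3 Step III: Doubling the Perturbation

**Proposition 5.3.** *Suppose that $A$ has regret $R$ on quadratic games. Let $(e,z)$ be an admissible channel of attenuation $2M$, where $M$ is a positive integer and $[e]\ge0$. With $16T+9$ fresh players we can build an admissible channel $(e',z')$ of attenuation $M$ such that $[e']\ge0$ and*
$$\mathrm{def}(e')\le\mathrm{def}(e)+10R.$$

### 5.4 Step IV: Flipping the Outcome

**Lemma 5.4.** *Let $(e,z)$ be an admissible channel of attenuation one, with $3R+2\,\mathrm{def}(e)\le T/10$. Every fresh player given the incentive $(2z-e)/3$ has $\bar x_i\le-0.9$ in world 0 and $\bar x_i\ge0.9$ in world 1.*

Combining the four steps gives our first main result.

**Theorem 5.5 (Butterfly effect in weakly coupled games).** *Let $A$ be any deterministic uncoupled dynamics with regret $R$ on $n$-player quadratic games. Suppose that*
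$$K=\Big\lfloor\frac1{250}\min\Big\{\frac TR,\frac nT\Big\}\Big\rfloor\ge1.$$
*Then $A$ has a butterfly pair of quadratic games at distance at most $2^{-K}$. The second game is obtained from the first by adding one constant to the incentives of at most $25T$ players.*

The next corollary is immediate. Its second part covers the best known regret bound for general games [12, 24].

**Corollary 5.6.** *For deterministic uncoupled dynamics on quadratic games:*

1. *Regret $O(1)$ with $n\ge T^2$ implies $\rho\le2^{-\Omega(T)}$.*
2. *Regret $O(\sqrt n)$ at the horizon $T=\lceil n^{3/4}\rceil$ implies $\rho\le2^{-\Omega(n^{1/4})}$.*

The games in Theorem 5.5 depend on the dynamics. With a larger population, one pair of games works for every common rule.

**Proposition 5.7.** *For every $K\ge1$ there are two explicit quadratic games, with $80\cdot2^K$ players and at distance at most $2^{-K}$, that have the following property. They form a butterfly pair whenever all players use the same deterministic rule and that rule has regret $R\le T/(250K)$ on quadratic games.*

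## 6 Extension to General Games

The usual adversarial guarantee of an online algorithm holds in all games. Such a guarantee forces much greater sensitivity.

**Theorem 6.1 (Butterfly effect in general games).** *Let $A$ be any deterministic uncoupled dynamics with regret $R$ on all $n$-player games. Suppose that $n\ge T^{66}$ and*
$$K=\Big\lfloor\Big(\frac T{4000R}\Big)^2\Big\rfloor\ge1 .$$
*Then $A$ has a butterfly pair at distance at most $n^{-K/5}$.*

We have not optimized the constants or the exponent $66$. The theorem implies that every deterministic algorithm with $O(\sqrt T)$ adversarial regret has $\rho\le n^{-\Omega(T)}$.

The proof gives each round a level, which records how many stages of amplification are available in that round. Suppose that a constant fraction of the rounds have level below $K$. Offer a fresh learner an independent random sign on each level. The better fixed action earns $\Omega(T/\sqrt K)$ in expectation, which exceeds $R$. So on some level the learner must respond to the sign of that level. A relay built from this response raises the level of the affected rounds. Appendix B makes this precise with fractional levels, which keep all identities exact.

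## 7 Matching Upper Bounds

Let $\Pi$ denote projection onto $[-1,1]$. Algorithm 1 is a two-action rule that borrows the pacing idea of [25]. As in [24], its optimistic correction keeps a fixed size while the pace slows down.

> **Algorithm 1** (parameter $\eta\le1/4$). Start from $v^1=E^0=u^0=0$. In round $t$:
>
> 1. Play $x^t=\Pi(v^t+\eta u^{t-1})$ and observe $u^t$.
> 2. Set $s^t=\Pi(v^t+\eta u^t)-v^t$ and $\theta^t=1/(2+E^{t-1}/4)$.
> 3. Set $v^{t+1}=v^t+\theta^ts^t$ and $E^t=E^{t-1}+(s^t)^2$.

**Theorem 7.1.**

1. *For $R\ge68$, Algorithm 1 with $\eta=17/R$ has regret $R$ and is $2e^{102T/R}$-stable on weakly coupled games, for every $n$.*
2. *For $\sqrt T\le R\le T$, gradient ascent run in blocks has regret $R$ and is $n^{2(T/R)^2}$-stable on all games.*

Let $\rho^*$ be the supremum of the predictability radius over deterministic uncoupled dynamics with regret $R$. Theorems 5.5, 6.1 and 7.1 determine its exponent.

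**Corollary 7.2 (The optimal trade-off).**

1. *On weakly coupled games, $\log(1/\rho^*)=\Theta(T/R)$ whenever $68\le R\le T/250$ and $n\ge T^2/R$.*
2. *On all games, $\log(1/\rho^*)=\Theta\big((T/R)^2\log n\big)$ whenever $\sqrt T\le R\le T/4000$ and $n\ge T^{66}$.*

The quantity $\frac1T\log(1/\rho)$ is the rate per round at which perturbations grow. In weakly coupled games, the best possible rate is inversely proportional to the regret.

## 8 Escaping the Butterfly Effect

### 8.1 Private Noise

Noisy feedback is the device behind differentially private equilibrium computation [15]. Here very little noise is needed.

**Theorem 8.1.** *Let $m$ divide $T$. Suppose that every player runs Algorithm 1 with $\eta=1/4$, restarts every $T/m$ rounds, and adds independent noise, uniform on $[-1/T,1/T]$, to each observation. In weakly coupled games:*

1. *Every player has regret at most $68m$, with probability one.*
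2. *$\Pr\big(|\bar x_i-\mathbb E\bar x_i|>\varepsilon\big)\le2e^{-m\varepsilon^2/2}$ for every player $i$ and every $\varepsilon>0$.*
3. *$|\mathbb E\bar x_i(f)-\mathbb E\bar x_i(f')|\le nT^2\|f-f'\|$.*

With $m$ a large constant, the regret is constant, and each player's average play can be forecast from $O(\log(nT))$ bits of each payoff. By Corollary 5.6, deterministic dynamics with the same regret can require $\Omega(T)$ bits.

### 8.2 Long Horizons

The term $n/T$ in Theorem 5.5 cannot be dropped. The proof of the next theorem uses randomly shifted rounding, as in replicable learning [14].

**Theorem 8.2.** *For every $\varepsilon\in(0,1)$ there is a deterministic uncoupled dynamics with horizon $T=O(n^3\varepsilon^{-4}\log(n/\varepsilon))$ and regret $\varepsilon T$ that has the following property. For some $\delta=\Omega(\varepsilon^4/n)$, any two quadratic games at distance at most $\delta$ produce identical play in all but $\varepsilon T$ rounds.*

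Take $\varepsilon=1/\log^2n$, and ask for a predictability radius of $1/\mathrm{poly}(n)$ on quadratic games. Deterministic dynamics then need $n^{\Theta(1)}$ rounds, by Theorems 5.5 and 8.2. Without the predictability requirement, $O(\log^2n)$ rounds suffice.

## 9 Special Instances

### 9.1 Polymatrix Games

With pairwise interactions we cannot square the signal. The sensitivity is still superpolynomial in $T/R$.

**Proposition 9.1.** *Let $A$ be deterministic and uncoupled, with regret $R$ on polymatrix games. Let $K\ge1$ be an integer with $4^K\le T/(60R)$ and $n\ge130KT$. Then $A$ has a butterfly pair of polymatrix games at distance at most $2^{-K^2}$.*

### 9.2 Autonomous Dynamics

Suppose that each player keeps a state in a metric space, plays a function of that state, and updates it by a fixed map of the state and the observation. Cautious Optimism has this form. For such dynamics, sensitivity to payoffs implies sensitivity to initial conditions within a single game.

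**Proposition 9.2.** *Suppose that each update map is $C$-Lipschitz in the observation, and let $f,f'$ be a butterfly pair at distance $\delta$. Then there are two joint states, within $C\delta$ of each other for every player, from which play in the game $f$ separates by at least $1/T$ within $T$ rounds.*

By Theorem 5.5, the expansion factor is at least $2^{\Omega(T/R)}/(CT)$ when $n\ge T^2/R$ and $T\ge250R$.

## 10 Conclusion

In large games, deterministic learners pay for low regret with exponential sensitivity. No regularizer, prediction or learning-rate control avoids this cost. Pacing can attain the optimal exponent, and private noise removes the exponential altogether.

Three questions remain open. We do not know whether a similar theorem holds for two players with many actions. We do not know the true exponent for polymatrix games. Finally, Theorem 8.2 relies on the short description of quadratic games. For unrestricted games, stable deterministic learning might require a number of rounds exponential in $n$, while our results give only a polynomial lower bound.

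# Appendix

## A Proofs for Section 5

**Proof of Lemma 5.1.** We use the colorful Carathéodory theorem [3]: if each of $C_1,\dots,C_{m+1}\subset\mathbb R^m$ contains $0$ in its convex hull, then there are points $c_i\in C_i$ with $0\in\mathrm{conv}\{c_1,\dots,c_{m+1}\}$. Apply it with $C_i$ equal to the set of values of $F_i(r)-\mathbb EF_i(r)$. ∎

Using this theorem to equalize the averages of disjoint groups, as we do next, follows the idea of Sarkaria's proof of Tverberg's theorem [22].

**Proof of Lemma 5.2.** A role is a triple $(c,\tau,j)$. Here $c\in[D]$, $j\in\{0,\dots,M-1\}$, and $\tau$ is one of four types. The type determines the incentive of player $i$.

| Type $\tau$ | top | bottom | frozen | live |
|---|---|---|---|---|
| Incentive | $g_{i,M}$ | $g_{i,0}$ | $g_{i,j}$ | $g^*_{i,j}$ |

The vector $F_i(c,\tau,j)$ has one block of length $2T+1$ for each of the $4D$ pairs $(c,\tau)$. Its own block is $\big(1,A_i([g]_0),A_i([g]_1)\big)$, where $g$ is the incentive in the table. All other blocks are zero. Apply Lemma 5.1 with a uniformly random role, and assign the resulting roles.

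For each pair $(c,\tau)$, define $Y_{c,\tau}=4D\sum\alpha_ia_i$, where the sum runs over the players with that pair. The first coordinate of the block shows that the coefficients of $Y_{c,\tau}$ sum to one. Put $y_j=\sum_i\alpha_iA_i([g_{i,j}])$, where this sum runs over the whole batch, and put $\beta=\frac1M\sum_{j<M}y_j$. The other coordinates of the blocks give the traces.

| | $Y_{c,\mathrm{top}}$ | $Y_{c,\mathrm{bottom}}$ | $Y_{c,\mathrm{frozen}}$ | $Y_{c,\mathrm{live}}$ |
|---|---|---|---|---|
| World 0 | $y_M$ | $y_0$ | $\beta$ | $\beta$ |
| World 1 | $y_M$ | $y_0$ | $\beta$ | $\beta+(y_M-y_0)/M$ |

Take
$$p_c=\frac{Y_{c,\mathrm{top}}-Y_{c,\mathrm{bottom}}}2,\qquad q_c=\frac{Y_{c,\mathrm{live}}-Y_{c,\mathrm{frozen}}}2,\qquad d=\frac{y_M-y_0}2.\qquad∎$$

The next lemma holds in each of our classes of games.

**Lemma A.1.** *Let $(e,z)$ be an admissible channel of attenuation $\gamma M$, where $\gamma$ and $M$ are positive integers. For any $D$, Lemma 5.2 can be applied with this $M$ so that*
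$$\langle[e],\mathbf 1-d\rangle\le(2\gamma+1)R.$$

*Proof.* For every player take
$$g_j=\frac{(2j/M-1)\,e}{2\gamma+1},\qquad g^*_j=g_j+\frac{2\gamma\,z}{2\gamma+1}.$$
These functions are admissible by convexity and symmetry. The added term has trace $0$ in world 0. In world 1 its trace is $2[e]/((2\gamma+1)M)=[g_{j+1}]-[g_j]$. So Lemma 5.2 applies. Inequality (3), for $g_M$ and for $g_0$, gives
$$\langle[e],\mathbf 1-A_i([g_M])\rangle\le(2\gamma+1)R,\qquad\langle[e],\mathbf 1+A_i([g_0])\rangle\le(2\gamma+1)R.$$
Average these two inequalities, and then take the convex combination that defines $d$. ∎

**Proof of Proposition 5.3.** Apply Lemma A.1 with $\gamma=D=2$. This uses $16T+9$ players. Put $e'=p_1p_2$ and $z'=p_1q_2$. Each is a product of two linear forms with disjoint supports and coefficients of absolute sum one, so each is admissible. The traces are $[e']=d^2$, $[z']_0=0$ and $[z']_1=d^2/M$.

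For scalars $b\in[0,1]$ and $d\in[-1,1]$ we have $1-d^2\le(1-b)+2b(1-d)$. Apply this in every round, with $b$ equal to the value of $[e]$, and sum. We obtain
$$\mathrm{def}(e')\le\mathrm{def}(e)+2\langle[e],\mathbf 1-d\rangle\le\mathrm{def}(e)+10R.\qquad∎$$

**Proof of Lemma 5.4.** In world 1 the player observes $[e]/3$. By (3), its play $x$ satisfies $\langle[e],\mathbf 1-x\rangle\le3R$. Since $[e]\le\mathbf 1$,
$$\langle\mathbf 1,\mathbf 1-x\rangle=\langle[e],\mathbf 1-x\rangle+\langle\mathbf 1-[e],\mathbf 1-x\rangle\le3R+2\,\mathrm{def}(e)\le T/10.$$
In world 0 the player observes $-[e]/3$, and the same argument applies to $-x$. ∎

**Proof of Theorem 5.5.** Start from the seed with attenuation $2^K$, whose defect is zero. Apply Proposition 5.3 $K$ times. This uses at most $25TK\le n/10$ players. It gives a channel of attenuation one and defect at most $10KR$.

Since $3R+20KR\le23KR\le T/10$, we may apply Lemma 5.4 to all remaining players. The two worlds then form a butterfly pair. Their incentives differ only for the live players of the first batch, and there by the constant $\frac45\,2^{-K}$. ∎

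**Proof of Proposition 5.7.** When all players use one rule, replace Lemma 5.1 by taking one player for each role, with equal weights. The table of traces in the proof of Lemma 5.2 then holds directly. The resulting incentives depend on neither the rule nor $T$. The $K$ stages use $8(2^{K-1}+\dots+1)\le n/10$ players. The rest of the proof of Theorem 5.5 is unchanged. ∎

## B Proof of Theorem 6.1

In this appendix, admissible means bounded by one on pure profiles.

### B.1 An exact amplifier

**Lemma B.1.** *Let $N,M$ be positive integers. Let $(p_c,q_c)$, for $c\in[N^2]$, be admissible channels of attenuation $NM$, with pairwise disjoint supports and with $[p_c]=d$. Then there is an admissible channel $(P,Q)$ of attenuation $M$ with $|[P]|\ge|d|/3$ coordinatewise. Moreover, $P$ is a function of the $p_c$, and $Q$ is a function of the $q_c$.*

*Proof.* With $\mathrm i=\sqrt{-1}$, put
$$Q=\tfrac12\,\mathrm{Im}\prod_{c=1}^{N^2}\big(1+\mathrm i\,q_c/N\big).$$
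Then $|Q|\le\frac12(1+N^{-2})^{N^2/2}\le1$. By independence, $[Q]_0=0$ and
$$[Q]_1=\tfrac12\,\mathrm{Im}\Big(1+\frac{\mathrm i\,d}{N^2M}\Big)^{N^2}=\frac1{2M}\sum_{r\text{ odd}}\kappa_rd^{\,r},\qquad\kappa_r=(-1)^{(r-1)/2}\binom{N^2}{r}\frac{M^{1-r}}{N^{2r}}.$$
Here $\kappa_1=1$ and $|\kappa_r|\le1/r!$. Hence the sum of $|\kappa_r|$ over odd $r\ge3$ is at most $\sinh1-1<1/3$. Put
$$P=\tfrac12\sum_{r\le N^2,\ r\text{ odd}}\kappa_r\,p_1\cdots p_r .$$
Then $P$ is static, $|P|\le1$, $[Q]_1=[P]/M$ and $|[P]|\ge|d|/3$. ∎

### B.2 Levels

Set
$$B=\lfloor n^{1/4}\rfloor,\qquad S=2\cdot10^6K^4,\qquad N=SB,\qquad M_k=B^{K-k}\quad(0\le k\le K).$$
We maintain a list of at most $S$ channels $(e_j,z_j)$, on disjoint sets of players. Channel $j$ has a level $\ell_j\in\{0,\dots,K\}$ and attenuation $M_{\ell_j}$. The list starts with the seed, at level $0$.

Every later channel is made from $2S+1$ admissible channels $(P_c,Q_c)$ of the required attenuation. These have pairwise disjoint supports and a common trace $[P_c]=w$. We put
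$$e=\frac1{2S(2S+1)}\sum_{c\ne c'}P_cP_{c'},\qquad z=P_1Q_1.\tag{4}$$
This is a channel of the same attenuation, and $[e]=w^2\in[0,1]^T$. The sum in (4) equals $(\sum_cP_c)^2-\sum_cP_c^2$, so $e\in[-\frac1{2S},1]$ on pure profiles. Therefore every product of factors $1-e_j$ over distinct channels lies in $[0,2]$.

Define
$$\pi_k=\prod_{j:\ \ell_j>k}(1-e_j)\quad(-1\le k\le K),\qquad h_k=\pi_k-\pi_{k-1}\quad(0\le k\le K).$$
These functions are static. We have $\pi_K=1$, and $\pi_{-1}=0$ because of the seed. Their traces satisfy $0\le[h_k]\le[\pi_k]\le\mathbf 1$. One can read coordinate $t$ of $[h_k]$ as the fraction of round $t$ that has level $k$.

On pure profiles we have
$$\sum_{k=0}^K|h_k|\le5.\tag{5}$$
To see this, suppose that $n_k$ channels have level $k$. Then
$$h_k=\pi_k\Big(1-\prod_{\ell_j=k}(1-e_j)\Big)\ge-2\Big(\big(1+\tfrac1{2S}\big)^{n_k}-1\Big)\ge-\frac{2n_k}S.$$
So the negative parts of the $h_k$ sum to at most $2$, while the $h_k$ themselves sum to $1$. This proves (5).

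Telescoping the product gives
$$h_k=\pi_k\sum_{j:\ \ell_j=k}e_j\prod_{j'<j,\ \ell_{j'}=k}(1-e_{j'}).$$
Let $y_k$ be the same expression with the leading factor $e_j$ of each term replaced by $z_j$. The factors of each term depend on disjoint sets of players. Hence $(h_k,y_k)$ is a channel of attenuation $M_k$, and $|y_k|\le2S$.

### B.3 Raising a level

Put $\zeta=1/(400K^{3/2})$.

**Lemma B.2.** *Suppose that $\langle\mathbf 1,[\pi_{K-1}]\rangle>T/100$. Then, for some $k<K$, we can add a channel $(e,z)$ of level $k+1$ with $\langle[h_k],[e]\rangle\ge\zeta^2T/9$. The step assigns at most $39S^3B^2T$ players, provided that $K$ times this number are fresh.*

*Proof.* For $\sigma\in[-1,1]^K$, put $U_\sigma=\frac1{10}\sum_{k=0}^{K-1}\sigma_kh_k$. This function is static, and $|U_\sigma|\le1/2$ by (5).

Let $\sigma$ be uniform in $\{\pm1\}^K$. Khinchin's inequality [27] states that $\mathbb E|\sum_k\sigma_kb_k|\ge\|b\|_2/\sqrt2$ for every real vector $b$. The numbers $\langle[h_k],\mathbf 1\rangle$, for $k<K$, sum to $\langle\mathbf 1,[\pi_{K-1}]\rangle>T/100$. By Cauchy–Schwarz,
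$$10\,\mathbb E|\langle[U_\sigma],\mathbf 1\rangle|\ge\frac T{200\sqrt K}.$$

Fix a fresh player $i$. Let $d_{i,\sigma,k}$ be half the change in $A_i([U_\sigma])$ when $\sigma_k$ goes from $-1$ to $+1$. Average (3) over $\sigma$, and use $10R\le T/(400\sqrt K)$. This gives
$$\sum_{k<K}\mathbb E\langle[h_k],d_{i,\sigma,k}\rangle=10\,\mathbb E\langle[U_\sigma],A_i([U_\sigma])\rangle\ge\frac T{400\sqrt K}.$$
So player $i$ has a sign vector $\sigma^{(i)}$ and a level $k_i<K$ such that $\langle[h_{k_i}],d_{i,\sigma^{(i)},k_i}\rangle\ge\zeta T$.

Put $D=(2S+1)N^2$ and $M=SM_k$, where $k$ is chosen as follows. Since $4D(2T+1)+1\le39S^3B^2T$, the pigeonhole principle gives a batch of $4D(2T+1)+1$ fresh players with a common value $k_i=k$.

For a player in this batch, let $g_{i,j}$ be $U_{\sigma^{(i)}}$ with coordinate $k$ replaced by $2j/M-1$. Put
$$g^*_{i,j}=g_{i,j}+\frac{y_k}{5S}.$$
Then $|g^*_{i,j}|\le\frac12+\frac25<1$. The added term has trace $0$ in world 0. In world 1 its trace is $[h_k]/(5M)=[g_{i,j+1}]-[g_{i,j}]$.

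Lemma 5.2 now gives $D$ channels of attenuation $SM_k=NM_{k+1}$. Their common trace $d$ is a convex combination of the vectors $d_{i,\sigma^{(i)},k}$, so $\langle[h_k],d\rangle\ge\zeta T$.

Split these channels into $2S+1$ groups of size $N^2$. Apply Lemma B.1 to each group, and combine the results by (4). This gives a channel $(e,z)$ of attenuation $M_{k+1}$ with $[e]\ge d^2/9$. Finally, Cauchy–Schwarz gives
$$\langle[h_k],d^2\rangle\ge\frac{\langle[h_k],d\rangle^2}{\langle[h_k],\mathbf 1\rangle}\ge\zeta^2T.\qquad∎$$

### B.4 Completing the proof

Apply Lemma B.2 for as long as its hypothesis holds. Consider the potential
$$\sum_{k=0}^{K-1}\langle\mathbf 1,[\pi_k]\rangle\in[0,KT].$$
A new channel of level $k+1$ increases no term of this sum. It decreases term $k$ by
$$\langle[\pi_k],[e]\rangle\ge\langle[h_k],[e]\rangle\ge\zeta^2T/9.$$
So there are at most $9K/\zeta^2=1.44\cdot10^6K^4$ steps, and the list never exceeds $S$ channels.

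We check that there are enough players. Since $R\ge1$, we have $K\le(T/4000)^2$ and hence $S\le T^8/10$. The players assigned, together with those that must be fresh at any step, number at most
$$(S+K)\cdot39S^3B^2T\le78S^4B^2T\le\frac{T^{33}\sqrt n}{10}\le\frac n{10}.$$

At termination put $e=1-\pi_{K-1}$, so that $\mathrm{def}(e)\le T/100$. For each channel $j$ of level $K$, define $e_j^*$ by the first formula in (4), with $Q_c$ in place of $P_c$. Since $M_K=1$, we have $[e_j^*]_0=0$ and $[e_j^*]_1=[e_j]$. Put
$$z=1-\prod_{j:\ \ell_j=K}(1-e_j^*).$$
Both $e$ and $z$ take values in $[-1,1]$, and $(e,z)$ is a channel of attenuation one. Also $3R+2\,\mathrm{def}(e)\le T/10$. Applying Lemma 5.4 to all remaining players gives a butterfly pair.

The seed constant enters the incentives only through $y_0/(5S)$, where it is multiplied by $\pi_0/(5S)\in[0,1]$. So the two games are at distance at most $1/M_0=B^{-K}\le n^{-K/5}$. ∎

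## C Proofs for Section 7

### C.1 Regret of Algorithm 1

For use in Theorem 8.1, we allow each observation to contain an error of absolute value at most $1/T$. In this subsection $u^t$ denotes the observed value. The argument is a variant of the analysis of optimistic gradient ascent [21].

Fix a player and a comparator $x^*\in[-1,1]$. Put $y^t=v^t+s^t$ and $V=\sum_t(u^t-u^{t-1})^2$. The optimality conditions of the two projections give
$$\eta u^t(x^*-y^t)\le s^t(x^*-v^t)-(s^t)^2,$$
$$\eta u^{t-1}(y^t-x^t)\le(x^t-v^t)(y^t-x^t)\le\tfrac14(s^t)^2.$$
Also $|y^t-x^t|\le\eta|u^t-u^{t-1}|$. Combining these three inequalities,
$$\eta u^t(x^*-x^t)\le s^t(x^*-v^t)-\tfrac34(s^t)^2+\eta^2(u^t-u^{t-1})^2.$$
The update of $v$ gives
$$s^t(x^*-v^t)=\frac{(x^*-v^t)^2-(x^*-v^{t+1})^2}{2\theta^t}+\frac{\theta^t}2(s^t)^2.$$
Since $1/\theta^t$ is nondecreasing, the first terms sum to at most $2/\theta^T\le4+E^T/2$. The second terms sum to at most $E^T/4$. Hence
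$$\sum_tu^t(x^*-x^t)\le\frac4\eta+\eta V.\tag{6}$$

Next we bound the movement. Since $(s^t)^2\le4$, we have $\theta^t\le1/(1+E^t/4)$. Therefore
$$\sum_t(\theta^ts^t)^2\le\int_0^\infty\frac{dE}{(1+E/4)^2}=4.$$
Put $X=\sum_{t<T}(x^{t+1}-x^t)^2$. By Minkowski's inequality, $\sqrt X\le2+\eta\sqrt V$.

In a weakly coupled game, (1) gives $\sqrt{V_i}\le3+2\max_j\sqrt{X_j}$. The constant $3$ accounts for the first round and for the observation errors. Since $\eta\le1/4$, these two bounds imply $\max_i\sqrt{V_i}\le14$. The observation errors change the regret by at most $2$. By (6),
$$\mathrm{Reg}_i\le\frac4\eta+196\eta+2\le\frac{17}\eta.\tag{7}$$

### C.2 Stability of Algorithm 1

Run the algorithm without errors in two weakly coupled games at distance $\delta$. Let $a^t$, $b^t$ and $c^t$ be the largest differences between the two runs, over all players, in $v^t$, $E^{t-1}$ and $u^t$ respectively. Put
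$$\Phi^t=\delta+\max_{r\le t}\max\{a^r,b^r\}.$$

The strategies in round $t$ differ by at most $a^t+\eta c^{t-1}$. By (1), $c^t\le\delta+2a^t+c^{t-1}/2$. Induction gives $c^t\le4\Phi^t$, so the strategies differ by at most $2\Phi^t$.

We have $v^{t+1}=(1-\theta^t)v^t+\theta^ty^t$ and $|s^t|\le\eta$. The two values of $\theta^t$ differ by at most $b^t/16$. Hence
$$a^{t+1}\le a^t+\tfrac12\eta c^t+\tfrac1{16}\eta b^t\le a^t+3\eta\Phi^t,$$
$$b^{t+1}\le b^t+2\eta(2a^t+\eta c^t)\le b^t+6\eta\Phi^t.$$
So $\Phi^{t+1}\le(1+6\eta)\Phi^t$, and $\Phi^1=\delta$. The dynamics is therefore $2e^{6\eta T}$-stable. Together with (7), this proves part 1 of Theorem 7.1. ∎

### C.3 Gradient ascent in blocks

Put $b=\lfloor R^2/T\rfloor$ and $\eta=1/\sqrt{bT}$. Each player starts at $x=0$ and holds its strategy fixed during blocks of $b$ rounds. After a block it moves to $\Pi(x+\eta\sum u^t)$, where the sum runs over that block. The standard bound for gradient ascent [30] gives regret at most
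$$\frac1{2\eta}+\frac\eta2\sum_{\text{blocks}}\Big(\sum u^t\Big)^2\le\frac1{2\eta}+\frac{\eta bT}2=\sqrt{bT}\le R.$$

Let $\Delta$ be the largest difference between the strategies in two games at distance $\delta$. Since $\eta b\le1$, (1) shows that one update leaves a difference of at most $n\Delta+\delta$. So each update multiplies $\Delta+\delta$ by at most $n$. At most $T/b\le2(T/R)^2$ updates affect the play. This proves part 2. ∎

## D Proofs for Sections 8 and 9

**Proof of Theorem 8.1.** Part 1 follows by applying (7) to each of the $m$ epochs. The epochs are independent, so part 2 is Hoeffding's inequality.

For part 3, let $\delta=\|f-f'\|$ and couple the two runs. While the noisy histories agree, the true observations differ by at most $\delta$. Each pair of noisy observations can then be made equal, except with probability at most $\delta T/2$. There are $nT$ observations, so the runs agree except with probability at most $nT^2\delta/2$. Since $|\bar x_i|\le1$, the claim follows. ∎

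**Proof of Theorem 8.2.** Put $\tau=\lceil16/\varepsilon^2\rceil$ and $\delta=\varepsilon^2/(32n\tau)$. Play $m$ epochs of $\tau$ rounds. In each epoch, every player runs projected gradient ascent from $0$ with step $1/\sqrt\tau$. It first rounds each observation to the nearest point of a grid with spacing $\varepsilon/4$. The regret per epoch is at most $2\sqrt\tau+\varepsilon\tau/4\le\varepsilon\tau$, however the grids are shifted.

Choose the shifts independently and uniformly, one for each player and round. Fix a game $f^\circ$. Call an epoch *safe* if all its observations in $f^\circ$ are more than $2\delta$ away from the rounding boundaries. By induction over the rounds of a safe epoch, every game within $2\delta$ of $f^\circ$ produces the same play in that epoch.

Each shift is independent of the observation that it rounds. So an epoch is unsafe with probability at most $16n\tau\delta/\varepsilon=\varepsilon/2$. By Hoeffding's inequality, more than $\varepsilon m$ epochs are unsafe with probability at most $e^{-m\varepsilon^2/2}$.

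Quadratic games lie in the unit ball of a normed space of dimension at most $n^3$. They therefore have a $\delta$-net of size at most $(3/\delta)^{n^3}$. Let $m$ be the least integer above $2n^3\varepsilon^{-2}\log(3/\delta)$. By the union bound, some choice of shifts leaves at most $\varepsilon m$ unsafe epochs for every game in the net. Fix this choice. Any two quadratic games at distance at most $\delta$ lie within $2\delta$ of a common point of the net, which proves the theorem. ∎

**Proof of Proposition 9.1.** Put $\gamma=2^K$, and start from the seed with attenuation $\gamma^K=2^{K^2}$. Apply Lemma A.1 $K$ times with $D=1$, each time taking $(p_1,q_1)$ as the new channel. All incentives have degree at most one, and at most $13KT\le n/10$ players are used. At each stage,
$$\mathrm{def}(p_1)=\langle[e],\mathbf 1-d\rangle+\langle\mathbf 1-[e],\mathbf 1-d\rangle\le(2\gamma+1)R+2\,\mathrm{def}(e).$$
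So the final channel has $\mathrm{def}(e)\le(2^K-1)(2\gamma+1)R$. Hence $3R+2\,\mathrm{def}(e)\le6\cdot4^KR\le T/10$, and Lemma 5.4 applies to the remaining players. ∎

**Proof of Proposition 9.2.** For $0\le s\le T$, let $H_s$ be the run that uses $f'$ in the first $s$ rounds and $f$ afterward. Some player's average play differs by at least $1.8$ between $H_0$ and $H_T$. So for some $s$ it differs by at least $1.8/T$ between $H_{s-1}$ and $H_s$.

These two runs have the same states and strategies through round $s$. Their observations in round $s$ differ by at most $\delta$, so their next states differ by at most $C\delta$. From then on, both runs evolve in the game $f$. In some later round, the player's two strategies must differ by at least $1.8/T$. ∎
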